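# Sequentially Auditing a Changing Mechanism: A Trichotomy and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a per-step $(\varepsilon,\delta)$-differential privacy claim can be audited for a mechanism that changes over time, possibly in response to its own outputs. The auditor receives $k$ outputs per dataset at each step. It must stop in uniformly bounded expected time whenever some attack in a given binary class exceeds the claim by a small margin $\Delta$ at every step. For countable output spaces and any fixed claim with $\delta\le1/2$ and $(\varepsilon,\delta)\ne(0,0)$, exactly three behaviors occur. If the class has finite Littlestone dimension $d$, then $k=1$ suffices, and for $d\ge3$ the optimal time at level $\alpha\le1/4$ is $\Theta(e^\varepsilon(d+\log(1/\alpha))/\Delta^2)$. If it has infinite VC dimension, no $k$ suffices. For every other class, including thresholds and halfspaces, the smallest sufficient $k$ is $\Delta^{-1/2}$, up to a logarithmic factor and constants depending on the class and the claim. For these classes, stopping in time polynomial in $1/\Delta$ requires $k\ge\Delta^{-2-o(1)}$. Two-sample testing, the case $\varepsilon=\delta=0$, behaves differently: for every class of finite VC dimension, one value of $k$ serves all margins.

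## 1 Introduction

Many algorithms that handle sensitive data change while they are being audited. A training run updates its weights after each noisy gradient, and a deployed service may be retrained on its earlier answers. An auditor then sees only a few outputs from each state of the system.

González, Dulce Rubio, Ramdas and Ribero [1] treat auditing as a sequential test of $H_0$, "the privacy claim holds", against $H_1$, "the claim is violated". Their test learns a kernel witness online and bets on it. They apply it within one run of DP-SGD, using one pair of outputs per step, and observe that Type I error control survives when the output distributions change. Their power guarantee, however, is for i.i.d. outputs. This leaves open which violations can be detected along a changing trajectory, and whether online learning is needed to detect them.

We answer both questions for every class of binary attacks. The resource that matters is the *batch size* $k$, the number of outputs observed on each dataset before the mechanism changes. A batch of order $\Delta^{-2}$ exposes a violation of margin $\Delta$ within a single step, provided the class has finite VC dimension. We ask how small the batch can be when evidence may be pooled over many steps.

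Our contributions, under the standing assumptions of Section 2, are the following.

- **A trichotomy (Theorem 3.1).** For a fixed claim other than $(0,0)$, the smallest sufficient batch size is $1$, $\Delta^{-1/2+o(1)}$, or $\infty$. The Littlestone and VC dimensions decide which. Consequently, a fixed batch size detects every margin exactly when the attack class is privately learnable.
- **The optimal stopping time for one pair per step (Theorem 3.2).** We determine it up to universal constants, jointly in the class, $\varepsilon$, $\Delta$ and $\alpha$. The lower bound holds for all auditors, whether or not they use an online learner.
- **An auditor that does not learn across steps, and a nearly matching impossibility result (Theorems 3.3 and 3.4).** The auditor works even if the successful attack changes at every step. Its stopping time is exponentially large. For infinite Littlestone dimension, we show that superpolynomial time is unavoidable at its batch size.

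González et al. emphasize that auditing needs a one-sided test with positive tolerance, unlike two-sample testing. Our results show that the two problems are governed by different dimensions. With a bounded batch, zero tolerance requires finite VC dimension, while any positive tolerance requires finite Littlestone dimension.

**Related work.** Shekhar and Ramdas [2] derive the power of betting tests from regret bounds, and also treat time-varying distributions. Per-step audits of DP-SGD were developed by Nasr et al. [3]. Recent distribution-free auditors use sequential classification [4], scans over VC classes [5], or sample splitting [6], with guarantees for i.i.d. outputs. Alon et al. [7] characterize uniform laws of large numbers for adaptive streams by the Littlestone dimension. We know of no earlier characterization of the batch size needed to audit a changing mechanism. Appendix C gives a closer comparison and credits the techniques we use.

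## 2 Preliminaries

**Notation.** Outputs lie in a countable set $\mathcal X$. An *attack* is a function $f:\mathcal X\to\{0,1\}$, and $\mathcal F$ is a nonempty class of attacks. We write $P(f)=\mathbb E_{X\sim P}f(X)$. Throughout,
$$\varepsilon\ge0,\qquad 0\le\delta\le\tfrac12,\qquad 0<\alpha\le\tfrac14,\qquad 0<\Delta\le\tfrac1{64}.$$
The *tolerance* of the claim is $\rho=e^\varepsilon-1+\delta$, and $\bar\rho=\min\{\rho,1\}$. The letters $c,C$ denote positive universal constants whose values may change.

**Definition 2.1 (Private pair).** A pair of distributions $(P,Q)$ is *private* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for every event $E$. The *advantage* of $f$ is $\mathrm{adv}_{P,Q}(f)=P(f)-e^\varepsilon Q(f)$.

For a private pair and any $f:\mathcal X\to[0,1]$,
$$\delta-2\rho\le \mathrm{adv}_{P,Q}(f)\le\delta. \tag{1}$$
The upper bound follows by integrating over the level sets of $f$. For the lower bound, $Q(f)-P(f)\le\rho$ gives $\mathrm{adv}_{P,Q}(f)\ge-\rho-(e^\varepsilon-1)=\delta-2\rho$.

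**Definition 2.2 (Dimensions).** $\mathrm{VC}(\mathcal F)$ is the supremum of the sizes of finite sets on which $\mathcal F$ realizes every labeling. A complete binary tree with points of $\mathcal X$ at its internal nodes is *shattered* if, along each root-to-leaf path, some $f\in\mathcal F$ assigns to every node the bit of the edge taken there. The *Littlestone dimension* $\mathrm{Ldim}(\mathcal F)$ is the supremum of the depths of shattered trees.

We have $\mathrm{VC}(\mathcal F)\le\mathrm{Ldim}(\mathcal F)$. The points on a path of a shattered tree are necessarily distinct.

**Definition 2.3 (Compression).** A compression scheme of size $\kappa\ge1$ is a map $R$ from $\mathcal X^\kappa\times\{0,1\}^\kappa$ to attacks with the following property. For every $f\in\mathcal F$ and $x_1,\dots,x_n$ with $n\ge\kappa$, there are distinct indices $i_1,\dots,i_\kappa$ and a string $b$ such that $R(x_{i_1},\dots,x_{i_\kappa},b)$ agrees with $f$ on all $n$ points.

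The usual labeled schemes take this form after padding and a constant-factor change in size. The string records how many points are used, their labels, and any side information. We use three known results.

**Theorem 2.1 (Moran and Yehudayoff [8]).** A class of finite VC dimension has a compression scheme of size at most $C\,2^{C\,\mathrm{VC}(\mathcal F)}$.

**Theorem 2.2 (Filmus, Hanneke, Mehalel and Moran [9]).** There is a universal $C_0$ such that the following holds whenever $d=\mathrm{Ldim}(\mathcal F)<\infty$. For every integer $K\ge0$, some online rule chooses $p_t:\mathcal X\to[0,1]$ from the earlier labeled examples and satisfies
$$\sum_t|p_t(z_t)-b_t|\le K+C_0(\sqrt{Kd}+d)$$
on every finite sequence $(z_t,b_t)$ on which some $f\in\mathcal F$ makes at most $K$ mistakes.

**Theorem 2.3 (Ville [10]).** A nonnegative supermartingale starting at $1$ ever reaches $1/\alpha$ with probability at most $\alpha$.

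## 3 Sequential Auditing of Changing Mechanisms

We first state the testing problem and the trichotomy. We then treat one pair per step, build an auditor for larger batches, and give the lower bounds. Proofs are in Appendices A and B.

### 3.1 Problem statement

**Definition 3.1 (Audit of a changing mechanism).** At step $t$, the mechanism selects a pair $(P_t,Q_t)$, representing its output laws on two neighboring datasets. The selection may depend on all earlier outputs and on internal randomness. Conditionally on these, the auditor receives independent outputs
$$X_{t,1},\dots,X_{t,k}\sim P_t,\qquad Y_{t,1},\dots,Y_{t,k}\sim Q_t.$$
The hypotheses, understood almost surely, are
$$H_0:\ (P_t,Q_t)\text{ is private for all }t,$$
$$H_1:\ \text{some fixed }f\in\mathcal F\text{ has }\mathrm{adv}_{P_t,Q_t}(f)\ge\delta+\Delta\text{ for all }t.$$
An auditor is a rejection time $\mathcal T\ge1$ determined by the observed outputs and independent coins. It is *valid* if $\mathbb P(\mathcal T<\infty)\le\alpha$ for every mechanism in $H_0$.

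The alternative is generous to the auditor, since the violation is always present and one attack always exposes it. We write $H_1^{\mathrm{mov}}$ for the larger alternative in which the attack $f_t\in\mathcal F$ may change with the step. Define
$$T_k(\mathcal F,\Delta)=\inf_{\text{valid }\mathcal T}\ \sup_{H_1}\ \mathbb E[\mathcal T],\qquad k^*(\mathcal F,\Delta)=\inf\{k\ge1:T_k(\mathcal F,\Delta)<\infty\}.$$

**Theorem 3.1 (Trichotomy).** Exactly one of the following cases holds.

1. $\mathrm{Ldim}(\mathcal F)<\infty$. Then $k^*=1$.
2. $\mathrm{VC}(\mathcal F)<\infty=\mathrm{Ldim}(\mathcal F)$. Let $\kappa$ be the size of a compression scheme for $\mathcal F$. If $\rho>0$, then
$$c\sqrt{\bar\rho/\Delta}\ \le\ k^*\ \le\ C\kappa\big(1+\sqrt{\rho/\Delta}\big)\log(\kappa e^\varepsilon/\Delta).$$
If $\rho=0$, then $2\le k^*\le\kappa+2$.
3. $\mathrm{VC}(\mathcal F)=\infty$. Then $k^*=\infty$.

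Thus, when $\rho>0$, one batch size serves every margin if and only if the Littlestone dimension is finite. By [11], this is also the condition for PAC learning $\mathcal F$ under approximate differential privacy. When $\rho=0$, finite VC dimension is necessary and sufficient.

### 3.2 One pair of outputs per step

The case $k=1$ is the sampling model of [1]. We turn its stream into a classification problem in which privacy forces a minimum error rate.

> **Algorithm 1: Auditing with one pair per step**
>
> **Input:** a class $\mathcal F$ with $d=\mathrm{Ldim}(\mathcal F)<\infty$, and $\varepsilon,\delta,\Delta,\alpha$.
>
> 1. Set $\gamma=1/(1+e^\varepsilon)$. For $j\ge1$, set $n_j=2^j\lceil e^\varepsilon/\Delta^2\rceil$ and $\ell_j=\log(2j^2/\alpha)$.
> 2. At step $t$, draw $B_t\sim\mathrm{Bernoulli}(\gamma)$. Set $Z_t=X_t$ if $B_t=1$, and $Z_t=Y_t$ otherwise.
> 3. At step $n_j$, reject if some $f\in\mathcal F$ misclassifies at most
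> $$K_j=\Big\lfloor\gamma(1-\delta)n_j-\sqrt{2\gamma n_j\ell_j}-C_0\big(\sqrt{\gamma n_jd}+d\big)\Big\rfloor$$
> of the examples $(Z_t,B_t)_{t\le n_j}$.

**Theorem 3.2 (Optimal stopping time for $k=1$).** If $d=\mathrm{Ldim}(\mathcal F)\in[3,\infty]$, then
$$c\,\frac{e^\varepsilon(d+\log(1/\alpha))}{\Delta^2}\le T_1(\mathcal F,\Delta)\le C\,\frac{e^\varepsilon(d+\log(1/\alpha))}{\Delta^2}.$$
Algorithm 1 is valid and attains the upper bound for every finite $d\ge0$.

The algorithm only minimizes empirical error over $\mathcal F$. The online learner of Theorem 2.2 appears in the proof of validity and is never run.

### 3.3 An abstract template for larger batches

When the Littlestone dimension is infinite, earlier steps need not reveal the attack. We therefore guess it afresh at each step. Suppose a random guess $h$ has advantage at least $\delta+\Delta/2$ with some small probability $q$. Its mean advantage may still be below $\delta$, so we need a payoff that magnifies the rare successes.

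For an even integer $m\ge2$, define
$$r_j=\delta-\rho+\rho\cos\frac{(2j-1)\pi}{2m},\qquad \Pi(a)=\prod_{j=1}^m(a-r_j),\qquad \tau=2(\rho/2)^m. \tag{2}$$
If $\rho>0$, then $\Pi(a)=\tau\,\mathsf T_m((a-\delta+\rho)/\rho)$, where $\mathsf T_m$ is the Chebyshev polynomial. If $\rho=0$, then $\Pi(a)=a^m$. In both cases $\Pi\le\tau$ on the interval in (1), $\Pi\ge-\tau$ everywhere, and $\Pi$ is increasing on $[\delta,\infty)$. Moreover,
$$\Pi(\delta+\Delta/2)\ge(\Delta/2)^m,\qquad\text{and, if }\rho>0,\quad \Pi(\delta+\Delta/2)\ge\frac\tau2\big(1+\sqrt{\Delta/\rho}\big)^m. \tag{3}$$
The first bound uses $r_j\le\delta$. The second uses $\mathsf T_m(1+x)\ge\frac12(1+\sqrt{2x})^m$ for $x\ge0$.

For $\Delta\le\rho$, a degree of about $\sqrt{\rho/\Delta}\log(1/q)$ therefore makes the successful guesses outweigh all others. Since $\Pi$ is a product of $m$ linear factors, $m$ independent pairs of outputs give an unbiased estimate of $\Pi(\mathrm{adv}(h))$.

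### 3.4 Auditing by guessing the attack

A compression scheme supplies the guess: we apply its reconstruction map to random outputs and random bits.

> **Algorithm 2: Auditing with small batches**
>
> **Input:** a compression scheme $R$ of size $\kappa$, and $\varepsilon,\delta,\Delta,\alpha$.
>
> 1. Set $q=(\Delta/(36\kappa e^\varepsilon))^{2\kappa}$. Let $m\ge2$ be the least even integer with $(1+\sqrt{\Delta/\rho})^m\ge8/q$, taking $m=2$ if $\rho=0$.
> 2. Set $k=\kappa+m$, $g=\frac q4(\Delta/(6e^\varepsilon))^m$ and $\mathcal K_0=1$.
> 3. At step $t$, for each $i\le\kappa$, choose $Z_i$ to be $X_{t,i}$ or $Y_{t,i}$ by a fair coin. Draw $b\in\{0,1\}^\kappa$ uniformly and set $h_t=R(Z_1,\dots,Z_\kappa,b)$.
> 4. With $r_j$ and $\tau$ from (2), compute
> $$W_t=\frac{\prod_{j=1}^m\big(h_t(X_{t,\kappa+j})-e^\varepsilon h_t(Y_{t,\kappa+j})-r_j\big)-\tau}{2(3e^\varepsilon)^m}.$$
> 5. Set $\mathcal K_t=\mathcal K_{t-1}(1+gW_t/2)$. Reject if $\mathcal K_t\ge1/\alpha$, and otherwise continue to the next step.

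**Theorem 3.3 (Statistical properties of Algorithm 2).** The batch size satisfies $k\le C\kappa(1+\sqrt{\rho/\Delta})\log(\kappa e^\varepsilon/\Delta)$, and $k=\kappa+2$ if $\rho=0$. Furthermore:

1. Under $H_0$, $\mathbb P(\mathcal T<\infty)\le\alpha$.
2. Under $H_1^{\mathrm{mov}}$, and hence under $H_1$, $\ \mathbb E[\mathcal T]\le4\log(e/\alpha)/g^2\le(\kappa e^\varepsilon/\Delta)^{Ck}\log(e/\alpha)$.

### 3.5 Smaller batches cannot avoid the Littlestone dimension

We interpret $d/\log d$ as $\infty$ when $d=\infty$.

**Theorem 3.4 (Lower bounds).** Suppose $\rho>0$ and $d=\mathrm{Ldim}(\mathcal F)\in[3,\infty]$.

1. If $k\le c\sqrt{\bar\rho/\Delta}$, then $T_k(\mathcal F,\Delta)\ge c\,d/\log d$.
2. For every $k$,
$$T_k(\mathcal F,\Delta)\ge c\min\left\{\frac d{\log d},\ \exp\left(c\Big(\frac{\bar\rho^2}{e^\varepsilon k\Delta^2}\Big)^{1/4}\right)\right\}.$$
3. Suppose $d=\infty$ and $k\le c\sqrt{\bar\rho/\Delta}$. Restrict both $H_0$ and $H_1^{\mathrm{mov}}$ to sequences $(P_t,Q_t)$ fixed in advance. Every auditor valid for this restricted null has unbounded worst-case expected stopping time over this restricted alternative.

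Parts 1 and 2 use private mechanisms that react to their outputs. Part 3 shows that no such feedback is needed if the successful attack moves.

## 4 Examples

**Thresholds on a score.** Thresholds on a $b$-bit score have VC dimension $1$ and Littlestone dimension $b$. For $b\ge3$, an audit with one pair per step therefore takes $\Theta(e^\varepsilon(b+\log(1/\alpha))/\Delta^2)$ steps. With i.i.d. outputs, uniform convergence gives a bound independent of $b$.

Thresholds on $\mathbb Q$ have infinite Littlestone dimension and $\kappa=1$: keep the smallest positively labeled point, with one bit saying whether it exists. For a fixed claim with $\rho>0$ and fixed $\alpha$, we obtain the following picture as $\Delta\to0$. Constants may depend on the claim and on $\alpha$.

| Batch size $k$ | Optimal worst-case expected time |
|---|---|
| At most a small multiple of $\Delta^{-1/2}$ | Infinite |
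| From a large multiple of $\Delta^{-1/2}\log(1/\Delta)$ up to $\Delta^{-2+\eta}$, for fixed $\eta\in(0,3/2)$ | Finite, but at least $\exp(\Omega(\Delta^{-\eta/4}))$ |
| At least a large multiple of $\Delta^{-2}$ | $O(1)$ |

The last row is the standard procedure that selects an attack on half of each batch and tests it on the other half.

**Linear attacks.** Halfspaces in $\mathbb Q^p$ have VC dimension $p+1$ and contain thresholds. The same table holds for each fixed $p$.

## 5 Discussion

For a changing mechanism, Type I error control is easy to retain, but power depends on the attack class and the batch size. With finite Littlestone dimension, one pair per step is enough. Otherwise, at any positive tolerance, detecting small violations requires repeated access to each state.

These are worst-case results about per-step claims, and we report no experiments. The hard mechanisms are constructed for the proofs, so auditors that exploit the structure of a particular DP-SGD implementation may do better. Algorithm 2 establishes the boundary of detectability and is too slow for practical use.

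Three gaps remain: the logarithmic factor in Theorem 3.1, the dependence of $k^*$ on the class and on large $\varepsilon$, and the exact stopping time in the middle row of the table.

## Appendix A. Hiding a Violation from One Batch

We construct a mixture of violating pairs whose batch law is almost that of a mixture of private pairs. The main step is an inequality for polynomials.

### A.1 A growth lemma

Fix integers $n,M\ge1$ and let $\zeta=1/140$. Write $w\in\mathbb R^{2M}$ as $M$ *sites* $(a_i,b_i)$. Define two compact sets.

- $A_0$ consists of all $w\ge0$ with $\|w\|_1\le10n^2$.
- $A_1$ consists of all $w$ for which some site $\theta=\theta(w)$ equals $(\zeta,-\zeta)$, all later sites are zero, and all earlier sites are nonnegative with total $\ell_1$ norm at most $8n^2$.

**Lemma A.1.** Let $p$ be a polynomial of total degree at most $n$, with $p\ge0$ on $A_0$ and $p\le0$ on $A_1$. Then $\max_{A_0}p\ge2^Mp(0)$.

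*Proof.* We may assume $p(0)>0$.

*Step 1: interpolation at squares.* Let $L_0,\dots,L_n$ be the Lagrange basis for the nodes $0^2,1^2,\dots,n^2$. For $i\ge1$,
$$\prod_{j\ne i}|i^2-j^2|=\tfrac12(n-i)!\,(n+i)!.$$
For $|x|\le1$, the bound $\prod_{j\ge1}(1+j^{-2})=\sinh(\pi)/\pi<4$ gives $\prod_{j\ne i}|x-j^2|\le4|x|(n!)^2/i^2$. Also,
$$\frac{(n!)^2}{(n-i)!\,(n+i)!}=\prod_{l=1}^i\Big(1-\frac{2l-1}{n+l}\Big)\le e^{-i^2/(2n)}.$$
Hence $|L_i(x)|\le8|x|\,i^{-2}e^{-i^2/(2n)}$. Since $8\pi^2/6<14$ and $\sum_iL_i=1$, we obtain
$$\sum_{i\ge1}|L_i(\pm\zeta)|e^{i^2/(2n)}\le0.1,\qquad 0.9\le L_0(\pm\zeta)\le1.1. \tag{4}$$

*Step 2: a penalized maximum.* For $0\le l\le M$, let $V_l$ be the maximum of $p(w)e^{-\|w\|_1/(2n)}$ over those $w\in A_0$ supported on the first $l$ sites. Then $V_l\ge V_0=p(0)>0$.

Let $w$ attain $V_l$. For $s\in[0,1/2]$ we have $sw\in A_0$, so $0\le p(sw)\le V_le^{\|w\|_1/(4n)}$. A polynomial of degree at most $n$ that is bounded in absolute value by $1$ on $[0,1/2]$ is at most $\mathsf T_n(3)\le6^n$ at $1$. Therefore
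$$V_le^{\|w\|_1/(2n)}=p(w)\le6^nV_le^{\|w\|_1/(4n)}.$$
It follows that $\|w\|_1\le4n^2\log6\le8n^2$.

*Step 3: each new site doubles the maximum.* Suppose $l<M$. Let $\phi(a,b)$ be $e^{-\|w\|_1/(2n)}$ times the value of $p$ at $w$ with site $l+1$ set to $(a,b)$. By Step 2, this point lies in $A_1$ when $(a,b)=(\zeta,-\zeta)$. It lies in $A_0$ when $(a,b)=(i^2,j^2)$ with $0\le i,j\le n$. Thus
$$\phi(0,0)=V_l,\qquad \phi(\zeta,-\zeta)\le0,\qquad 0\le\phi(i^2,j^2)\le V_{l+1}e^{(i^2+j^2)/(2n)}.$$
Interpolating in both variables and applying (4),
$$0\ge\phi(\zeta,-\zeta)=\sum_{i,j}L_i(\zeta)L_j(-\zeta)\phi(i^2,j^2)\ge0.81\,V_l-(2\cdot1.1\cdot0.1+0.1^2)V_{l+1}.$$
So $V_{l+1}\ge2V_l$, and $\max_{A_0}p\ge V_M\ge2^Mp(0)$. ∎

### A.2 From polynomials to mechanisms

**Lemma A.2.** Suppose $P(E)\le e^\varepsilon Q(E)+\delta$ for all $E$. Suppose also that some point $z^-$ satisfies $Q(\mathcal X\setminus\{z^-\})\le P(z^-)$, and that $Q(E)-P(E)\le\delta$ whenever $z^-\notin E$. Then $(P,Q)$ is private.

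*Proof.* Only the reverse inequality for events containing $z^-$ remains. For these,
$$Q(E)-e^\varepsilon P(E)=\big[P(E^c)-e^\varepsilon Q(E^c)\big]+(e^\varepsilon-1)\big[Q(E^c)-P(E)\big]\le\delta.\qquad∎$$

**Lemma A.3 (Hiding).** Let $\rho>0$, and let $z^+,z^-,z_1,\dots,z_M$ be distinct. For a sufficiently small universal $c_1$, suppose that
$$\text{(i)}\ \ k^2\Delta\le c_1\bar\rho\qquad\text{or}\qquad\text{(ii)}\ \ kM^4\Delta^2\le c_1\bar\rho^2e^{-\varepsilon}.$$
Then there are finitely supported laws $\Lambda_0,\Lambda_1$ over pairs of distributions on these points, with the following properties.

1. Every pair in the support of $\Lambda_0$ is private.
2. Every pair in the support of $\Lambda_1$ has an index $\theta$ such that any attack satisfying
$$f(z^+)=f(z_\theta)=1,\qquad f(z^-)=f(z_1)=\dots=f(z_{\theta-1})=0 \tag{5}$$
has advantage $\delta+\Delta$.
3. The two mixtures of $P^{\otimes k}\otimes Q^{\otimes k}$ are within total variation distance $3\cdot2^{-M}$.

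*Proof.* Take $n=2k$ in case (i) and $n=M$ in case (ii). Put $u=\Delta/\zeta$ and $\beta=e^{-\varepsilon}/(16M)$. In either case, a small enough $c_1$ ensures $10n^2u\le\bar\rho/16$.

*The pairs.* For $w\in A_0\cup A_1$, set $P_w(z^+)=\delta$, $Q_w(z^+)=0$, and
$$P_w(z_i)=e^\varepsilon\beta+ua_i+(1-\delta)\frac{u(a_i+b_i)}\rho,\qquad Q_w(z_i)=\beta+\frac{u(a_i+b_i)}\rho.$$
Place the remaining mass on $z^-$. The sequences $a_i$ and $a_i+b_i$ are nonnegative, and each sums to at most $10n^2$. Hence these are probability distributions, with $P_w(z^-)\ge5/16$ and $Q_w(z^-)\ge7/8$.

Direct substitution gives
$$P_w(z_i)-e^\varepsilon Q_w(z_i)=-ub_i,\qquad \sum_i\big(Q_w(z_i)-P_w(z_i)\big)_+\le\delta/16. \tag{6}$$
The second bound and $P_w(z^+)=\delta$ imply $P_w(z^-)\le Q_w(z^-)$. For $w\in A_0$, then, $P_w-e^\varepsilon Q_w$ equals $\delta$ at $z^+$ and is nonpositive elsewhere. Lemma A.2 shows that the pair is private.

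For $w\in A_1$, an attack satisfying (5) gains $\delta$ at $z^+$ and $u\zeta=\Delta$ at $z_\theta$. By (6), its values at later sites do not affect its advantage.

*Duality.* Let $D_w=P_w^{\otimes k}\otimes Q_w^{\otimes k}$. Let $\eta$ be the total variation distance between the convex hulls of $\{D_w:w\in A_0\}$ and $\{D_w:w\in A_1\}$. These hulls are compact and finite-dimensional, so finite mixtures attain the distance. We take those mixtures as $\Lambda_0,\Lambda_1$. It remains to bound $\eta$.

By the minimax theorem, some $[0,1]$-valued function $\varphi$ of the batch satisfies
$$D_w(\varphi)\ge\eta+v\quad\text{for all }w\in A_0,\qquad\text{where } v=\max_{w'\in A_1}D_{w'}(\varphi).$$

*Case (i).* The function $p(w)=D_w(\varphi)-v$ is a polynomial of degree at most $2k=n$. It lies in $[\eta,1]$ on $A_0$ and is nonpositive on $A_1$. Lemma A.1 gives $\eta\le2^{-M}$.

*Case (ii).* Write $dD_w/dD_0=\prod_{j=1}^{2k}(1+G_j)$. Here $G_j$ depends only on the $j$th output, is linear in $w$, and has mean zero under $D_0$.

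In each of $P_w$ and $Q_w$, the mass moved from $z^-$ to the sites is at most $s=20n^2u/\bar\rho$. Each site has base mass at least $\beta$. Consequently,
$$\mathbb E_{D_0}G_j^2\le\chi:=s^2\Big(\frac1\beta+\frac{16}5\Big)\le C\,\frac{e^\varepsilon M^5\Delta^2}{\bar\rho^2}.$$
For small $c_1$, condition (ii) gives $8ek\chi\le n$.

The products $\prod_{j\in S}G_j$ are orthogonal in $L^2(D_0)$. The sum of those with $|S|>n$ therefore has squared norm at most
$$\sum_{l>n}\binom{2k}l\chi^l\le\sum_{l>n}\Big(\frac{2ek\chi}l\Big)^l\le4^{-n}.$$
Discarding these terms yields a polynomial $\tilde p$ of degree at most $n$ with $|\tilde p(w)-D_w(\varphi)|\le2^{-M}$ on $A_0\cup A_1$.

Now $p=\tilde p-v-2^{-M}$ is nonpositive on $A_1$ and lies in $[\eta-2\cdot2^{-M},1]$ on $A_0$. Either $\eta\le2\cdot2^{-M}$, or Lemma A.1 applies and gives $\eta-2\cdot2^{-M}\le2^{-M}$. ∎

## Appendix B. Proofs in Section 3

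For the lower bounds in Theorems 3.2 and 3.4, we use a shattered tree of depth $d$. If the dimension is infinite, we let the depth be arbitrarily large. Call the root $z^+$ and follow its $1$-edge. Call the next node $z^-$ and follow its $0$-edge. What remains is a tree of depth $d-2$, shattered by attacks with $f(z^+)=1$ and $f(z^-)=0$.

### B.1 Proof of Theorem 3.2

*Part 1: validity.* Fix $j$ with $K_j\ge0$, since otherwise rejection at $n_j$ is impossible. Consider the rule of Theorem 2.2 with budget $K_j$, and let $e_t=|p_t(Z_t)-B_t|$. Under $H_0$, condition on the past and on $(P_t,Q_t)$. By (1), the mean of $e_t$ is
$$\gamma(1-P_t(p_t))+(1-\gamma)Q_t(p_t)=\gamma\big(1-\mathrm{adv}_{P_t,Q_t}(p_t)\big)\ge\gamma(1-\delta).$$
Since $e_t\in[0,1]$, the conditional mean of $e^{-\lambda e_t}$ is at most $\exp(-\lambda\gamma(1-\delta)+\lambda^2\gamma/2)$ for $\lambda\ge0$. Chernoff's argument gives
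$$\mathbb P\Big(\sum_{t\le n_j}e_t\le\gamma(1-\delta)n_j-\sqrt{2\gamma n_j\ell_j}\Big)\le e^{-\ell_j}.$$
Rejection at $n_j$ implies this event, by Theorem 2.2 and $K_j\le\gamma n_j$. Finally, $\sum_je^{-\ell_j}\le\alpha$.

*Part 2: upper bound.* Under $H_1$, the successful attack makes a mistake with conditional probability at most $\gamma(1-\delta-\Delta)$. Chernoff's bound shows that it makes fewer than $\gamma(1-\delta-\Delta/2)n$ mistakes in $n$ steps, except with probability $e^{-\gamma n\Delta^2/16}$.

That many mistakes trigger rejection at $n_j$ once $\gamma n_j\Delta^2\ge C(d+\ell_j)$. We have $\gamma n_j\Delta^2\ge2^{j-1}$. The condition therefore holds for all $j\ge j_0$, where $2^{j_0}\le C(d+\log(1/\alpha))$. Hence
$$\mathbb E[\mathcal T]\le n_{j_0}+\sum_{j\ge j_0}n_{j+1}e^{-2^j/32}\le Cn_{j_0},$$
which is the claimed bound.

*Part 3: lower bound in $d$.* At a node $z$ of the remaining tree, define distributions on $(z^+,z,z^-)$ by
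$$P=\big(\delta+\tfrac18,\ \tfrac18,\ \tfrac34-\delta\big),\qquad Q_a=\big(\tfrac18e^{-\varepsilon},\ \tfrac18e^{-\varepsilon},\ 1-\tfrac14e^{-\varepsilon}\big)+ae^{-\varepsilon}\psi,$$
where $\psi=(1,-2,1)$ and $|a|\le1/16$. The pair $(P,Q_0)$ is private by Lemma A.2. Against $(P,Q_a)$, an attack with $f(z^+)=1$ and $f(z^-)=0$ has advantage $\delta+a$ if $f(z)=1$, and $\delta-a$ if $f(z)=0$.

Choose independent fair bits $\sigma_1,\dots,\sigma_{d-2}$. They determine a path, and the mechanism spends one phase at each node of it. Phase $i$ starts with $\omega=1/2$. At each step it uses $(P,Q_a)$, with
$$a=\Delta/\omega\ \text{ if }\sigma_i=1,\qquad a=-\Delta/(1-\omega)\ \text{ if }\sigma_i=0.$$
After the output $Y$, it updates
$$\omega\leftarrow\omega+\Delta e^{-\varepsilon}\psi(Y)/Q_0(Y). \tag{7}$$
The phase ends when $\omega$ leaves $[1/4,3/4]$. In particular, $\Delta\le|a|\le4\Delta\le1/16$ throughout. After the last phase, the mechanism repeats its final pair forever. For each fixed choice of bits it belongs to $H_1$, as witnessed by the attack realizing that path.

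We claim that $\omega$ is the conditional probability of $\sigma_i=1$ given the earlier bits and the outputs so far. This holds at the start of the phase. If it holds before a step, the conditional law of $Y$ is
$$\omega Q_{\Delta/\omega}+(1-\omega)Q_{-\Delta/(1-\omega)}=Q_0,$$
and Bayes' rule gives (7). The output $X$ carries no information about $\sigma_i$.

Until the last phase ends, this mixture therefore has exactly the law of the following mechanism in $H_0$. It uses $(P,Q_0)$ at the current node, updates $\omega$ by (7), and draws $\sigma_i\sim\mathrm{Bernoulli}(\omega)$ when the phase ends. So a valid auditor rejects by the end of the last phase with probability at most $\alpha\le1/4$.

Within a phase, the increments in (7) are i.i.d. and centered. Their variance is at most
$$\Delta^2e^{-2\varepsilon}\big(8e^\varepsilon+32e^\varepsilon+\tfrac43\big)\le\nu:=42\Delta^2e^{-\varepsilon}.$$
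By Kolmogorov's inequality, a phase ends within $L=1/(64\nu)$ steps with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, at least half of the phases last longer than $L$. Thus $\mathbb P(\mathcal T>(d-2)L/2)\ge1/4$ under the mixture. Some choice of bits then has $\mathbb E[\mathcal T]\ge(d-2)L/8$.

*Part 4: lower bound in $\alpha$.* Compare the constant sequences $(P,Q_\Delta)$ in $H_1$ and $(P,Q_0)$ in $H_0$. Their Kullback–Leibler divergence per step is at most $\chi^2(Q_\Delta\|Q_0)\le\nu$. If $\mathbb E[\mathcal T]<\infty$ under the former, Wald's identity and data processing give $\nu\,\mathbb E[\mathcal T]\ge\log(1/\alpha)$. Together with Part 3, this proves the lower bound. ∎

### B.2 Proof of Theorem 3.3

**Lemma B.1 (Guessing).** Let $\mu$ be a distribution, $f\in\mathcal F$ and $0<\eta\le1/4$. Draw $Z\sim\mu^{\otimes\kappa}$ and an independent uniform string $b$. Then $h=R(Z,b)$ satisfies $\mu(h\ne f)\le\eta$ with probability at least $(\eta/(9\kappa))^{2\kappa}$.

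*Proof.* Call this probability $q'$. Put $x=\kappa/\eta$ and draw $n=\lceil16x^2\rceil$ independent points from $\mu$. There are at most $J=(34x^2)^\kappa$ ways to choose $\kappa$ distinct indices and a string. At least one choice reconstructs an attack agreeing with $f$ on all $n$ points.

For a fixed choice, the probability that the reconstruction has error above $\eta$ and agrees on the other $n-\kappa$ points is at most $e^{-\eta(n-\kappa)}$. The probability that its error is at most $\eta$, averaged over the choices, is $q'$. A union bound gives
$$1\le J\big(q'+e^{-\eta(n-\kappa)}\big).$$
Since $\eta(n-\kappa)\ge15\kappa x\ge\log(2J)$, we conclude that $q'\ge1/(2J)\ge(9x)^{-2\kappa}$. ∎

We now prove the theorem. For $\rho>0$, the inequality $\log(1+x)\ge x/(1+x)$ gives $m\le2+(1+\sqrt{\rho/\Delta})\log(8/q)$. This yields the bound on $k$.

Each factor in the product defining $W_t$ has absolute value at most $3e^\varepsilon$, and $\tau\le(3e^\varepsilon)^m$. Hence $|W_t|\le1$. Conditionally on the past, on $(P_t,Q_t)$ and on $h_t$, the factors are independent. The conditional mean of $W_t$ is therefore
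$$\frac{\Pi(\mathrm{adv}_{P_t,Q_t}(h_t))-\tau}{2(3e^\varepsilon)^m}. \tag{8}$$

*Part 1.* Under $H_0$, (1) shows that (8) is nonpositive. Thus $\mathcal K_t$ is a nonnegative supermartingale, and Theorem 2.3 applies.

*Part 2.* Apply Lemma B.1 to $f_t$, with $\mu=(P_t+Q_t)/2$ and $\eta=\Delta e^{-\varepsilon}/4$. With conditional probability at least $q$,
$$\mathrm{adv}_{P_t,Q_t}(h_t)\ge\mathrm{adv}_{P_t,Q_t}(f_t)-2e^\varepsilon\eta\ge\delta+\Delta/2.$$
Write $\Pi_*=\Pi(\delta+\Delta/2)$. By (3) and the choice of $m$, we have $q\Pi_*\ge4\tau$. This also holds when $\rho=0$, since then $\tau=0$.

Because $\Pi\ge-\tau$ everywhere, the numerator of (8), averaged over $h_t$, is at least
$$q\Pi_*-2\tau\ge\tfrac q2\Pi_*\ge\tfrac q2(\Delta/2)^m.$$
So $W_t$ has conditional mean at least $g$ given the past.

Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we find that $\log\mathcal K_t-tg^2/4$ is a submartingale. Also, $\log\mathcal K_{\mathcal T\wedge n}\le\log(e/\alpha)$. Optional stopping gives $\mathbb E[\mathcal T\wedge n]\le4\log(e/\alpha)/g^2$. Let $n\to\infty$ and substitute the value of $g$. ∎

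### B.3 Proof of Theorem 3.4

Let $H\ge1$ be an integer and put $M=\lceil\log_2(12H)\rceil$. Suppose that $2+HM\le d$ and that condition (i) or (ii) of Lemma A.3 holds. We first show that
$$T_k(\mathcal F,\Delta)\ge H/2. \tag{9}$$

Start at the root of the remaining tree. At each step, let $z_1$ be the current node, and let $z_2,\dots,z_M$ be the nodes reached by repeatedly following $0$-edges. Apply Lemma A.3 to these points together with $z^+$ and $z^-$. A *move with index $\theta$* follows the $0$-edges from $z_1$ to $z_\theta$ and then takes the $1$-edge. Each move uses at most $M$ levels, so $H$ moves are possible.

*The violating process.* At each of the first $H$ steps, draw a pair and its index $\theta$ from $\Lambda_1$, emit a batch, and move with index $\theta$. Afterwards, repeat the last pair forever.

Condition on all draws from $\Lambda_1$. The sequence of pairs is then fixed, and one attack in $\mathcal F$ realizes the entire path. This attack satisfies (5) at every step. The process is therefore a mixture of members of $H_1$.

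*The private process.* At each of the first $H$ steps, draw a pair from $\Lambda_0$ and emit a batch. Then draw $\theta$ from its conditional law given that batch under $\Lambda_1$, choosing arbitrarily if the batch has probability zero there. Move with index $\theta$. Afterwards, repeat the last pair forever. This process belongs to $H_0$.

*Comparison.* At a common node, the two batch laws are within $3\cdot2^{-M}$ in total variation, and the conditional laws of $\theta$ agree. Coupling step by step, the first $H$ batches coincide except with probability at most $3H2^{-M}\le1/4$.

A valid auditor therefore rejects the violating process within $H$ steps with probability at most $\alpha+1/4\le1/2$. Some component of the mixture has $\mathbb E[\mathcal T]\ge H/2$, proving (9).

*Part 1.* Condition (i) holds for every $M$. The depth constraint permits $H$ of order $d/\log d$.

*Part 2.* Condition (ii) holds whenever $M\le M_0:=\lfloor(c_1\bar\rho^2/(e^\varepsilon k\Delta^2))^{1/4}\rfloor$. Take the largest $H$ satisfying the depth constraint and $12H\le2^{M_0}$. It is at least $c\min\{d/\log d,2^{M_0}\}$.

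In both parts, if no $H\ge1$ is admissible, the asserted bound is at most $1$ for a small enough $c$. It then follows from $\mathcal T\ge1$.

*Part 3.* Given $H$, choose $z_1,\dots,z_M$ once and never move. Draw the pairs independently from $\Lambda_0$ in one process and from $\Lambda_1$ in the other. These are mixtures of fixed sequences in $H_0$ and $H_1^{\mathrm{mov}}$, respectively. The same coupling gives worst-case expected time at least $H/2$. Since $d=\infty$, $H$ is arbitrary. ∎

### B.4 Proof of Theorem 3.1

*Case 1* follows from the upper bound in Theorem 3.2.

*Case 2.* A compression scheme exists by Theorem 2.1, and Theorem 3.3 gives both upper bounds. For $\rho>0$, the lower bound is Part 1 of Theorem 3.4. For $\rho=0$, Theorem 3.2 gives $T_1=\infty$.

*Case 3.* Fix $k$ and a horizon $H$, and take a shattered set of size $2n$. Let $P$ be uniform on a uniformly random half of it, and let $Q$ be uniform on the other half. Each such pair, repeated forever, belongs to $H_1$, because some attack has advantage $1$.

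Compare this mixture with the null in which both laws are uniform on the whole set. Conditionally on the first $2kH$ outputs being distinct, both processes give a uniformly random tuple of distinct points. In each process, the probability of a repeat is at most $(2kH)^2/n$. For large $n$, the auditor therefore stops by step $H$ with probability at most $1/2$ under the mixture. Hence $T_k\ge H/2$ for every $H$. ∎

## Appendix C. Detailed Comparison with Related Work

**Online learning.** The upper bound in Theorem 3.2 is a reduction to the mistake bound of [9]. Spending many rounds at each node of a shattered tree is the lower-bound device of Ben-David, Pál and Shalev-Shwartz [12]. Lower bounds on regret, or on uniform convergence for adaptive streams [7], do not by themselves exclude a test that never identifies the attack. Algorithm 2 shows that such tests exist. Our lower bounds exclude them by making a private mechanism reproduce the observed transcript.

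**Few samples from many distributions.** Garg et al. [13] study properties of an average of discrete distributions, and find a separation between one and two samples from each. Tian, Kong and Valiant [14] use unbiased moment estimates to learn a population of coin biases more accurately than any individual bias. Brandão et al. [15] study testing when distributions are chosen adaptively from two convex sets. None of these works determines a critical batch size in terms of an attack class.

**Polynomial methods.** Lemma B.1 uses the counting argument of Littlestone and Warmuth [16]. Amplifying one violated constraint with a Chebyshev polynomial follows Klivans and Servedio [17]. The doubling step in Lemma A.1 is modeled on Beigel's argument for ODD-MAX-BIT [18], and interpolation at squares appears in Špalek's dual polynomial for OR [19]. Bun and Thaler [20] prove a related square-root degree bound under a total-weight constraint.

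Lemma A.1 adds a penalized maximum to the doubling argument. The penalty keeps the total weight at $O(n^2)$ however many sites are used. This lets the hiding error tend to zero at a margin of order $1/k^2$, using only the structure that every class of infinite Littlestone dimension contains.
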